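# ON SUMS OF EXPONENTIALS WITH POLYNOMIAL RATES THAT ARE ALSO MAXIMA OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi random variable $J$ is an infinite sum of independent exponentials. It is also distributed as a maximum of independent exponentials. We find all infinite sums with this property whose rates eventually stay a positive distance apart and are, up to $o(1)$, the values of a polynomial on the positive integers or on all integers. Up to scale there are exactly four: $J$, the height of Kingman's coalescent, and two laws that come from the quintuple product identity. Nothing is assumed about the rates in the maximum. It follows that the first passage time of a Bessel process started at the origin is such a maximum only in dimension 3. It is such a maximum conditioned on the index that attains it only in dimension 1.

**Keywords and phrases.** Jacobi theta function. Distributional identity. Exponential distribution. First passage time. Bessel process. Kolmogorov-Smirnov distribution. Coalescent.

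**Mathematics Subject Classifications:** Primary 60E05. Secondary 62E10, 60J60, 11F27.

## Sums that are maxima

This note is about a coincidence between two ways of combining exponential random variables. Throughout, $E,E_k,E_{n,i}$ are independent standard exponentials. Devroye (2009) studies the exact simulation of

$$J\stackrel{\mathcal L}{=}\frac{2}{\pi^2}\sum_{n=1}^\infty\frac{E_n}{n^2}\quad,\quad J^*\stackrel{\mathcal L}{=}\frac{2}{\pi^2}\sum_{n=1}^\infty\frac{E_n}{(n-1/2)^2},$$

the times needed by the Bessel processes of dimensions 3 and 1 to go from 0 to 1. The standard reference on these laws is Biane, Pitman and Yor (2001). The generators rest on alternating theta series. These series can also be factored. With $q=e^{-\pi^2x/2}$, a formula of Gauss gives

$$\mathbf P\{J\le x\}=\sum_{n=-\infty}^\infty(-1)^nq^{n^2}=\prod_{n=1}^\infty(1-q^{2n-1})^2(1-q^{2n}).\tag{1}$$

Every factor is an exponential distribution function, so $J$ is distributed as a maximum of independent exponentials. This is an infinite counterpart of the identity $\sum_{k\le n}E_k/k\stackrel{\mathcal L}{=}\max_{k\le n}E_k$ of Rényi (1953). We ask which other sums of the Jacobi type, and which other first passage times, behave in this way.

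Consider an infinite sum

$$X=\sum_{k=1}^\infty\frac{E_k}{\lambda_k},\qquad0<\lambda_1\le\lambda_2\le\cdots,\qquad\sum_k\frac1{\lambda_k}<\infty.\tag{2}$$

We call $X$ an *exponential maximum* if $X\stackrel{\mathcal L}{=}\sup_jE_j/\mu_j$ for some finite or infinite sequence of positive reals $\mu_j$.

We call the rates $\lambda_k$ *asymptotically polynomial* if $\liminf(\lambda_{k+1}-\lambda_k)>0$ and if all but finitely many of them can be listed as

$$\ell_n=Q(n)+o(1),\qquad|n|\to\infty,$$

for a real polynomial $Q$. The index runs over $n\ge n_0$ (the one-sided case) or over $|n|\ge n_0$ (the two-sided case). The gap condition is automatic in the one-sided case.

Four sums are singled out in the table below. Among them, $Y_0\stackrel{\mathcal L}{=}\pi^2J/2$, and $Y_4$ is the height of the coalescent of Kingman (1982).

| Sum | Rates | First rates | One period of $m_1,m_2,\ldots$ |
|---|---|---|---|
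| $Y_0$ | $n^2,\ n\ge1$ | $1,4,9,16,25$ | $2,1$ |
| $Y_3$ | $n(3n+2),\ n\in\mathbf Z\setminus\{0\}$ | $1,5,8,16,21$ | $2,1,2,3$ |
| $Y_4$ | $n(n+1)/2,\ n\ge1$ | $1,3,6,10,15$ | $3$ |
| $Y_6$ | $n(3n+1)/2,\ n\in\mathbf Z\setminus\{0\}$ | $1,2,5,7,12$ | $5,3$ |

**THEOREM 1.** *Let the rates in (2) be asymptotically polynomial. Then $X$ is an exponential maximum if and only if it is distributed as a positive multiple of $Y_0$, $Y_3$, $Y_4$ or $Y_6$. In the one-sided case only $Y_0$ and $Y_4$ occur. Each of the four sums is distributed as*

$$\max_{n\ge1}\ \max_{1\le i\le m_n}\frac{E_{n,i}}n,$$

*with the periodic multiplicities $m_n$ shown in the table.*

The product formulae behind the four identities are classical. They are specializations of the rank one identities of Macdonald (1972). What is new is that the list is complete.

The closest earlier classification that we know of is that of Lemke Oliver (2013), who determined the eta-quotients that are theta functions. There, both the product and the series are modular from the start. Here the $\mu_j$ are arbitrary real numbers and the $\lambda_k$ are only known asymptotically, so both commensurability and modularity have to be proved. On the probabilistic side, $\max_nE_n/n$ and the index that attains it were studied by Barak-Pelleg, Berend and Kolesnik (2020); see also Henze (2026).

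## The four identities

For $\Re z>0$ and $0<a<1/2$, put

$$\Theta_0(z)=\sum_{n\in\mathbf Z}(-1)^ne^{-n^2z}\quad,\quad\Theta_a(z)=\sum_{n\in\mathbf Z}(n+a)e^{-(n+a)^2z}.$$

We use Jacobi's transformation

$$\sum_{n\in\mathbf Z}e^{-(n+y)^2z}=\sqrt{\frac\pi z}\sum_{j\in\mathbf Z}\cos(2\pi jy)e^{-\pi^2j^2/z}.\tag{3}$$

Write $v=\pi^2/z$. Then (3) and its derivative in $y$ give the dual representations

$$\begin{aligned}\Theta_0(z)&=2(v/\pi)^{1/2}\Phi_0(v),&\Phi_0(v)&=\sum_{j\ge0}e^{-(j+1/2)^2v},\\ \Theta_a(z)&=2(v/\pi)^{3/2}\Phi_a(v),&\Phi_a(v)&=\sum_{j\ge1}j\sin(2\pi ja)e^{-j^2v}.\end{aligned}\tag{4}$$

The identity for $Y_0$ is (1). For the other three we need

$$\sum_{n\in\mathbf Z}(Ln+1)q^{n(Ln+2)/(L-2)}=\begin{cases}\prod_{n\ge1}(1-q^n)^2(1-q^{4n})^2/(1-q^{2n}),&L=3,\\ \prod_{n\ge1}(1-q^n)^3,&L=4,\\ \prod_{n\ge1}(1-q^n)^3(1-q^{2n-1})^2,&L=6.\end{cases}\tag{5}$$

The middle formula is Jacobi's. The other two follow from the quintuple product identity (Gordon, 1961).

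Take $a=1/L$ and $q=e^{-(1-2a)x}$. Then (5) says that the maximum in Theorem 1, divided by $1-2a$, has distribution function $a^{-1}e^{a^2x}\Theta_a(x)$. Call this rescaled maximum $M$. Integrate (4) term by term, using

$$\int_0^\infty x^{-3/2}e^{-b/x-u^2x}\,dx=\sqrt{\pi/b}\;e^{-2u\sqrt b}.$$

For $s>a^2$ this gives

$$\mathbf E\{e^{-sM}\}=\frac{2\pi s}a\sum_{j\ge1}\sin(2\pi ja)e^{-2\pi j\sqrt{s-a^2}}=\frac{\pi\sin(2\pi a)}a\cdot\frac s{\cosh\big(2\pi\sqrt{s-a^2}\big)-\cos(2\pi a)}.$$

The reciprocal of the right side is entire of order $1/2$ and equals 1 at the origin. Its zeros are the points $-n(n+2a)$, $n\ne0$, and they are simple. By Hadamard's factorization theorem,

$$M\stackrel{\mathcal L}{=}\sum_{n\ne0}\frac{E_n}{n(n+2a)}.$$

For $L=3,4,6$, the numbers $n(n+2a)/(1-2a)$ are the rates in the table. This proves the four identities. The next three sections prove the converse.

## The alternating series has integer coefficients

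Let $F$ be the distribution function of the sum (2), and define

$$P(s)=\prod_{k\ge1}\Big(1+\frac s{\lambda_k}\Big)\quad,\quad c_k=-\prod_{j\ne k}\Big(1-\frac{\lambda_k}{\lambda_j}\Big)^{-1},$$

the latter when the rates are distinct. Then $\int_0^\infty e^{-sx}F(x)\,dx=1/(sP(s))$, and $c_k$ is the residue of this function at $-\lambda_k$. We set $\lambda_0=0$ and $c_0=1$. The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line.

**LEMMA 1.** *Let $X$ be an exponential maximum with rates $\mu_j$.*

(i) *The $\lambda_k$ are distinct, the $c_k$ are nonzero integers of sign $(-1)^k$, and*

$$F(z)=\prod_j(1-e^{-\mu_jz})=\sum_{k\ge0}c_ke^{-\lambda_kz}.\tag{6}$$

*Both sides converge absolutely for $\Re z>0$, and $F$ has no zeros there.*

(ii) *The $\lambda_k$ and the $\mu_j$ generate the same additive semigroup $S$ (with $0$ included), and $S$ has finitely many points in every bounded set.*

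(iii) *The ratio $\lambda_2/\lambda_1$ is an integer.*

PROOF. By (2), $F(x)>0$ for all $x>0$. Hence $\sum_je^{-\mu_jx}<\infty$, and the product converges absolutely to a function without zeros in $\Re z>0$. The semigroup $S$ generated by the $\mu_j$ is locally finite. Multiplying out gives an absolutely convergent series $F(z)=\sum_{t\in S}\gamma_te^{-tz}$ with integer coefficients. Thus

$$\frac1{sP(s)}=\int_0^1e^{-sx}F(x)\,dx+\sum_{t\in S}\frac{\gamma_te^{-(s+t)}}{s+t}.$$

Both sides are meromorphic in the plane. Comparing poles and residues proves (i), and shows that $\lambda_k\in S$.

Next, $-\log F(z)=\sum_j\sum_{r\ge1}e^{-r\mu_jz}/r$ has nonnegative coefficients, and the coefficient at each exponent $\mu_j$ is positive. For large $\Re z$ we can also expand $-\log F$ from the series in (6), and then every exponent is a sum of $\lambda_k$'s. This proves (ii). If $\lambda_2$ were not a multiple of $\lambda_1$, the coefficient at $\lambda_2$ would be $-c_2<0$. This proves (iii). □

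Let $\Delta(s)=\min_{k\ge1}|s+\lambda_k|$.

**LEMMA 2.** *Suppose that the rates are distinct, that $\liminf(\lambda_{k+1}-\lambda_k)>0$, and that $\lambda_k^{1/D}=\beta k+O(1)$ for some $\beta>0$ and $D\ge2$. If $D>2$, then $c_k\to0$. If $D=2$, then $|c_k|\le Ck^C$, and $|P(-r)|\le Cr^C\Delta(-r)$ for $r\ge1$.*

PROOF. Let $r$ be large, and let $\lambda_k$ be the rate nearest to $r$. Put $g(t)=\log|1-t^{-D}|$ and $t_j=(\lambda_j/r)^{1/D}$, so that $\log|1-r/\lambda_j|=g(t_j)$. We have

$$\log t_j-\log(j/k)=O(1/j+1/k)\quad,\quad tg'(t)=D/(t^D-1).$$

Fix a large constant $C$. By the mean value theorem, $g(t_j)-g(j/k)$ is $O(1/j+1/|j-k|)$ if $j\le2k$ and $|j-k|>C$, and it is $O(k/j^2)$ if $j>2k$. If $0<|j-k|\le C$, then $g(j/k)=O(\log k)$, and the gap condition gives $g(t_j)=O(\log k)$. Therefore

$$\sum_{j\ne k}\log|1-r/\lambda_j|=\sum_{j\ne k}g(j/k)+O(\log k).$$

For $D=2$, the sum on the right is $-\log2$ by Euler's sine product, and both bounds follow. For $D>2$, note that $g$ is integrable, and monotone on each side of 1. The sum on the right, divided by $k$, thus tends to $\int_0^\infty g(t)\,dt=\pi\cot(\pi/D)>0$. Taking $r=\lambda_k$ gives $c_k\to0$. □

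## The rates lie on a lattice

The next lemma removes the error term $o(1)$. The coefficients of $1/F$ grow like partition numbers, while those of $\log F$ grow slowly. This forces an additive relation between each large rate and the earlier ones.

**LEMMA 3.** *Let $X$ be an exponential maximum. Assume that $\sqrt{\lambda_k}=\beta k+O(1)$ with $\beta>0$, and that $\lambda_{k+1}-\lambda_k>\sqrt k$ for all large $k$. Then all rates are integer multiples of one positive number.*

PROOF. *Step 1: growth of coefficients.* For small $x$,

$$\frac cx\le\log\frac1{F(x)}\le\frac Cx\log\frac1x.\tag{7}$$

For the left inequality, use $F(x)\le e^{sx}/P(s)$ and $P(s)\ge e^{c\sqrt s}$ (for large $s$), with $s$ a small multiple of $x^{-2}$. For the right inequality, choose $n=\lceil C/x\rceil$ so that $\sum_{k>n}1/\lambda_k\le x/4$. Markov's inequality for the tail of (2) then gives $F(x)\ge\frac12(1-e^{-\lambda_1x/(2n)})^n$.

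Write

$$-\log F(z)=\sum_{t\in S}A(t)e^{-tz}\quad,\quad\frac1{F(z)}=\sum_{t\in S}p(t)e^{-tz}.$$

The product in (6) shows that $A(t)\ge0$ and $p(t)\ge0$. For large $T$, and with $x=T^{-1/3}$, (7) gives

$$\sum_{t\le T}A(t)\le e\log\frac1{F(1/T)}\le CT\log T,\qquad\sum_{t\le T}p(t)\ge\frac1{F(x)}-\frac{e^{-Tx/2}}{F(x/2)}\ge e^{cT^{1/3}}.\tag{8}$$

*Step 2: additive relations.* Let $S_k$ be the semigroup generated by $\lambda_0,\ldots,\lambda_{k-1}$. We claim that for every large $k$,

$$\text{there is }t\in S_k\text{ with }t\le\sqrt k\text{ and }\lambda_k+t\in S_k.\tag{9}$$

Let $F_k=\sum_{j<k}c_je^{-\lambda_jz}$. As formal series with exponents in $S$,

$$\log F_k=\log F+\log\Big(1-\frac{F-F_k}F\Big).$$

Take $t\in S$ with $t\le\sqrt k$. Then $t<\lambda_k$, so $t\in S_k$. Also $\lambda_k+t<\min(\lambda_{k+1},2\lambda_k)$. The coefficient on the right at the exponent $\lambda_k+t$ is therefore $-A(\lambda_k+t)-c_kp(t)$. On the left, all exponents lie in $S_k$.

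If (9) fails, we obtain $A(\lambda_k+t)=|c_k|p(t)\ge p(t)$ for every such $t$. Summing over $t$ and using (8) gives $\exp(ck^{1/6})\le Ck^2\log k$. This is false for large $k$, which proves (9).

By (9), the group $\Lambda\subset\mathbf R$ generated by the rates is finitely generated, and hence free. To see that its rank is one, it suffices to show that every additive map $\psi:\Lambda\to\mathbf R$ is a constant multiple of the identity.

*Step 3: a linear bound on $\psi$.* Put $B_k=\max_{1\le j<k}|\psi(\lambda_j)|/\lambda_j$, so that $|\psi(t)|\le B_kt$ on $S_k$. With $t$ as in (9),

$$|\psi(\lambda_k)|\le|\psi(\lambda_k+t)|+|\psi(t)|\le B_k\big(\lambda_k+2\sqrt k\big).$$

So $B_{k+1}\le B_k(1+2\sqrt k/\lambda_k)$ for large $k$. As $\sum\sqrt k/\lambda_k<\infty$, there is a finite $B$ with $|\psi(t)|\le Bt$ on all of $S$.

Multiplying the coefficient of $e^{-tz}$ by $\psi(t)$ is a derivation on formal series. Apply it to (6):

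$$H(x)\stackrel{\rm def}{=}\sum_{k\ge1}c_k\psi(\lambda_k)e^{-\lambda_kx}=-F(x)\sum_j\frac{\psi(\mu_j)}{e^{\mu_jx}-1}.$$

Both sides converge absolutely for $x>0$. Since $F'(x)=F(x)\sum_j\mu_j/(e^{\mu_jx}-1)$, we have $|H|\le BF'$. The Laplace transform $\widehat H$ of $H$ thus satisfies

$$|\widehat H(s)|\le B/P(s),\qquad s\ge0.\tag{10}$$

*Step 4: $\psi$ is linear.* For every $\varepsilon>0$, the formula

$$\widehat H(s)=\int_0^\varepsilon e^{-sx}H(x)\,dx+\sum_{k\ge1}\frac{c_k\psi(\lambda_k)e^{-(s+\lambda_k)\varepsilon}}{s+\lambda_k}$$

continues $\widehat H$ meromorphically to the plane. Taking $\varepsilon=1/|s|$ and using Lemma 2, we get $|\widehat H(s)|\le eB+C|s|^C/\Delta(s)$ for $|s|\ge1$.

The function $\varphi=P\widehat H$ is entire. Its order is at most $1/2$, because $|P(s)|\le\Delta(s)P(|s|)/\lambda_1$ and $P(|s|)\le e^{C\sqrt{|s|}}$. It grows at most polynomially on the negative axis by Lemma 2, and it is bounded on the positive axis by (10). By the Phragmén-Lindelöf theorem in the upper and lower half-planes, $\varphi$ is a polynomial. By (10), it is a constant. Finally,

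$$\varphi(-\lambda_k)=P'(-\lambda_k)\,c_k\,\psi(\lambda_k)=-\psi(\lambda_k)/\lambda_k,$$

so $\psi(\lambda_k)/\lambda_k$ does not depend on $k$. □

## Reduction to theta functions

We use a classical fact about integer values. *If $g$ is analytic and of polynomial growth in a right half-plane, and $g(n)$ is an integer for all large integers $n$, then $g$ agrees with a polynomial at all large integers.* Indeed, by Cauchy's estimates, the differences of $g$ of sufficiently high order tend to zero. Being integers, they eventually vanish. In particular, a rational function with this property is a polynomial.

**LEMMA 4.** *Let $X$ be an exponential maximum. Suppose that all but finitely many rates are the numbers $(n+a)^2-h$, either for $n\ge n_0$, or for $|n|\ge n_0$ with $2a\notin\mathbf Z$. Then, after a change of scale and with new values of $a$ and $h$,*

$$F(z)=e^{hz}R(-d/dz)\,\Theta_a(z),\tag{11}$$

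*where $0\le a<1/2$ and $R$ is a nonzero polynomial. In the one-sided case, $a\in\{0,1/4\}$.*

PROOF. Put $s=h-w^2$ and $G(w)=1/(sP(s))$. This is an even meromorphic function of $w$. Residues below are taken in the variable $s$, so they are integers by Lemma 1. We first show that, for a rational function $R$,

$$G(w)=-\frac{\pi R(w^2)}{w\sin\pi w}\qquad\text{or}\qquad G(w)=\frac{\pi\sin(2\pi a)\,R(w^2)}{\cos2\pi w-\cos2\pi a}\quad(0<a<1/2).\tag{12}$$

In the two-sided case we may assume that $0<a<1/2$. By Euler's sine product, $1/G(w)$ is a rational function times $2\sin\pi(a+w)\sin\pi(a-w)=\cos2\pi w-\cos2\pi a$. This is the second form.

In the one-sided case, shift the index so that $n_0=0$ and $a>0$. The product formula for the gamma function gives $G(w)=\rho(w^2)\Gamma(a+w)\Gamma(a-w)$ with $\rho$ rational and nonzero. For large $n$, the residue at $s=h-(n+a)^2$ is

$$2(-1)^n(n+a)\,\rho\big((n+a)^2\big)\,\frac{\Gamma(n+2a)}{\Gamma(n+1)}.$$

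By Stirling's formula and the fact about integer values, $\Gamma(n+2a)/\Gamma(n+1)$ agrees with a rational function $r(n)$ at all large integers. Hence $r(x+1)/r(x)=(x+2a)/(x+1)$ identically. The left side has as many zeros as poles on $\mathbf Z$, counted with multiplicity. So $2a$ is an integer.

If $a$ is an integer, the reflection formula gives the first form in (12). Otherwise $G$ is a rational function divided by $\cos\pi w$. Replacing $X$ by $4X$ then gives the second form with $a=1/4$.

In the first form, the residue corresponding to a large integer $w=n$ is $2(-1)^nR(n^2)$. In the second form, the residue corresponding to a large $w\in a+\mathbf Z$ is $wR(w^2)$. Thus $R(w^2)$, respectively $wR(w^2)$, is a polynomial in $w$. In both cases $R$ is a polynomial.

All poles can now be read off from (12), and the residue formulae hold for all of them. The only exception is $w=0$ in the first form, where the residue is $R(0)$. By Lemma 1, $F(z)$ equals

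$$e^{hz}\sum_{n\in\mathbf Z}(-1)^nR(n^2)e^{-n^2z}\qquad\text{or}\qquad e^{hz}\sum_{w\in a+\mathbf Z}wR(w^2)e^{-w^2z}.$$

This is (11). □

Integrality does not force $R$ to be constant. The absence of zeros does. The next lemma is akin to the theorem of Saber and Sebbar (2012) that modular forms have infinitely many critical points. We prove it directly.

**LEMMA 5.** *If $0\le a<1/2$ and $R$ is a polynomial of degree $r\ge1$, then $R(-d/dz)\Theta_a(z)$ has a zero in $\Re z>0$.*

PROOF. We first find a zero $v_0$ of $\Phi_a^{(r)}$ with $\Re v_0>0$. For $x>0$, put $\Psi(x)=\Phi_a(x)$ if $a>0$. If $a=0$, put

$$\Psi(x)=e^{i\pi/8}\Phi_0(x+i\pi/2)=\sum_{n\in\mathbf Z}e^{-16(n+1/8)^2x}-\sum_{n\in\mathbf Z}e^{-16(n+5/8)^2x}.$$

In both cases $\Psi$ is real, and it tends to zero with all its derivatives as $x\to\infty$. The same holds as $x\downarrow0$. For $a>0$ this follows from (4). For $a=0$ it follows from (3), since the terms with $j=0$ cancel. Rolle's theorem, applied to $\Psi^{(r-1)}$, provides $v_0$.

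Now use (4) and $-d/dz=\pi^{-2}v^2\,d/dv$. With $\kappa=1/2$ or $3/2$, and a constant $\alpha\ne0$,

$$R(-d/dz)\Theta_a(z)=\alpha\,v^{\kappa+2r}\Big(\Phi_a^{(r)}(v)+O(1/|v|)\Big)$$

as $|v|\to\infty$, uniformly for $\Re v$ in compact subsets of $(0,\infty)$. The function $\Phi_a$ has period $8\pi i$. If $v$ is replaced by $v+8\pi iN$ and $N\to\infty$, the expression in parentheses therefore converges locally uniformly to $\Phi_a^{(r)}(v)\not\equiv0$. By Hurwitz's theorem, that expression has a zero near $v_0+8\pi iN$ for large $N$. The corresponding point $z=\pi^2/v$ has positive real part. □

PROOF OF THEOREM 1. Only the converse remains. Let $X$ be an exponential maximum, and let $D$ be the degree of $Q$. Convergence in (2) requires $D\ge2$, and the ordered rates satisfy $\lambda_k^{1/D}=\beta k+O(1)$. Since $|c_k|\ge1$, Lemma 2 gives $D=2$. Rescale so that $Q(n)=(n+a)^2-h$. In the two-sided case, the gap condition gives $2a\notin\mathbf Z$. In both cases, $\lambda_{k+1}-\lambda_k\ge ck$ for large $k$.

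By Lemma 3, the third differences of $\ell_n$ lie on a lattice. They tend to zero, so they vanish for large $|n|$. On each tail, $\ell_n-Q(n)$ is thus eventually a polynomial that tends to zero. Hence $\ell_n=Q(n)$ for large $|n|$, and Lemma 4 applies. As $F$ has no zeros, Lemma 5 shows that $R$ is constant.

The condition $F(\infty)=1$ now determines $h$ and $R$. If $a=0$, then $F=\Theta_0$ and $X\stackrel{\mathcal L}{=}Y_0$. Otherwise

$$F(x)=\sum_{n\in\mathbf Z}\Big(1+\frac na\Big)e^{-n(n+2a)x}.$$

The coefficients are integers, so $a=1/L$ for an integer $L\ge3$. The two smallest rates are $1-2a$ and $1+2a$. By Lemma 1(iii), $(L+2)/(L-2)$ is an integer. Thus $L-2$ divides 4, so $L\in\{3,4,6\}$, and $X$ is distributed as a multiple of $Y_L$. In the one-sided case, $a\in\{0,1/4\}$ leaves only $Y_0$ and $Y_4$. □

REMARK: EXACTLY POLYNOMIAL RATES. If there is no error term, the gap condition can be omitted from Theorem 1. It can then fail only if $Q(b-n)\equiv Q(n)$ for some integer $b$. In that case rates are repeated, which Lemma 1 rules out.

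## First passage times

The middle formula in (5) factors the density of $J^*$:

$$f^*(x)=\pi\sum_{n\ge0}(-1)^n(n+1/2)e^{-(n+1/2)^2\pi^2x/2}=\frac\pi2\,e^{-\pi^2x/8}\prod_{n\ge1}\big(1-e^{-n\pi^2x}\big)^3.$$

So $J^*$ has the law of $8E/\pi^2$ conditioned on the event

$$8E>\max_{n\ge1}\ \max_{1\le i\le3}\frac{E_{n,i}}n,\tag{13}$$

which has probability $\pi/4$. In general, we call the law of $E_0/\mu_0$ given $E_0/\mu_0>\sup_{j\ge1}E_j/\mu_j$ a *conditional exponential maximum*, provided that this event has positive probability.

These two properties pick out $J$ and $J^*$ among all Bessel passage times. More generally, let $\delta>0$, and let $b\in C^1[0,1]$ with $b(0)=0$. Consider the diffusion with generator

$$\frac12\frac{d^2}{dx^2}+\Big(\frac{\delta-1}{2x}+b(x)\Big)\frac d{dx},$$

started at 0, and instantaneously reflected there if $\delta<2$. Let $\tau$ be its first passage time to 1. For $b=0$ this is the Bessel process of dimension $\delta$.

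**THEOREM 2.** *If $\tau$ is an exponential maximum, then either $\delta=3$ and $\tau\stackrel{\mathcal L}{=}J$, or $\delta=5$ and $\tau\stackrel{\mathcal L}{=}Y_4/\pi^2$. If $\tau$ is a conditional exponential maximum, then $\delta=1$. When $b=0$, the time $\tau$ is an exponential maximum if and only if $\delta=3$, and a conditional exponential maximum if and only if $\delta=1$.*

PROOF. By Kent (1980), $\tau$ is distributed as the sum (2), where the $\lambda_k$ are the eigenvalues of the negative generator with killing at 1. For $b=0$ these are $j_{\nu,k}^2/2$, where $\nu=\delta/2-1$ and $j_{\nu,k}$ is the $k$-th positive zero of the Bessel function of order $\nu$. McMahon's expansion gives

$$j_{\nu,k}^2=\pi^2\Big(k+\frac{\delta-3}4\Big)^2-\frac{(\delta-1)(\delta-3)}4+o(1).$$

For general $b$, conjugate by $\exp\int_0^xb$. The operator becomes the negative Bessel generator on $L^2(x^{\delta-1}dx)$, plus multiplication by the continuous function $V=\frac12(b'+b^2+(\delta-1)b/x)$. Let $u_k$ be the normalized Bessel eigenfunctions. Since $V$ is bounded and the eigenvalue gaps are of order $k$, the $k$-th eigenvalue moves by $\int_0^1Vu_k^2x^{\delta-1}dx+O(1/k)$. By the cosine asymptotics of Bessel functions, $u_k^2x^{\delta-1}dx$ tends weakly to the uniform law. Hence

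$$\lambda_k=\frac{\pi^2}2\Big(k+\frac{\delta-3}4\Big)^2-\frac{(\delta-1)(\delta-3)}8+\int_0^1V(x)\,dx+o(1).\tag{14}$$

If $\tau$ is an exponential maximum, the one-sided case of Theorem 1 makes $\lambda_k$ proportional to $k^2$ or to $k(k+1)$. Comparison with (14) gives the first assertion. If $b=0$ and $\delta=5$, the constant terms would require $\pi^2/8=1$. So only $\delta=3$ remains, and it is covered by (1).

For the conditional statements, write $\tau=E_1/\lambda_1+Z$. The density of $\tau$ is $\lambda_1e^{-\lambda_1x}\mathbf E\{e^{\lambda_1Z}\mathbf 1_{Z\le x}\}$. It is therefore proportional to $e^{-\lambda_1x}\mathbf P\{Z'\le x\}$, where

$$Z'=\sum_{k\ge1}\frac{E_k}{\lambda_{k+1}-\lambda_1}.$$

The density of a conditional exponential maximum is proportional to $e^{-\mu_0x}\prod_{j\ge1}(1-e^{-\mu_jx})$, and the product tends to 1 as $x\to\infty$. If the two densities agree, then $\mu_0=\lambda_1$ and $Z'$ is an exponential maximum. By (14), the rates of $Z'$ are $\frac{\pi^2}2(k+(\delta+1)/4)^2$ plus a constant plus $o(1)$. Theorem 1 gives $(\delta+1)/4\in\{0,1/2\}$, so $\delta=1$. Conversely, (13) covers $b=0$ and $\delta=1$. □

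## Further related identities

REMARK: THE KOLMOGOROV-SMIRNOV LAW. Let $K\stackrel{\mathcal L}{=}(\pi/2)\sqrt J$. Formula (1) can be rewritten as $\mathbf P\{K\le x\}=\prod_{n\ge1}\tanh(nx^2)$. If $N$ is an independent standard normal, then $\mathbf P\{|N|K\le x\}=\tanh x$ (Pitman and Yor, 1999). With independent copies $N(n)$ and $K(n)$, we obtain the fixed point equation

$$K^2\stackrel{\mathcal L}{=}\max_{n\ge1}\frac{|N(n)|\,K(n)}n.$$

REMARK: FINITE SUMS. The finite problem has many more solutions, and is Diophantine. The maximum of $d$ exponentials of rate 1 and $r$ exponentials of rate 2 has distribution function $(1-q)^{d+r}(1+q)^r$, where $q=e^{-x}$. Its Laplace transform is rational and of exact order $s^{-d-r}$ at infinity. So it is a sum of independent exponentials exactly when $r$ of the coefficients of this polynomial of degree $n=d+2r$ vanish.

By reciprocity, this says that the binary Krawtchouk polynomial of degree $r$ and length $n$ has only integer zeros. That is the condition of Lloyd (1957) for a perfect binary $r$-error-correcting code of length $n+1$. For instance, the parameters of the Golay code give

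$$\max\Big(E_1,\ldots,E_{16},\frac{E_{17}}2,\frac{E_{18}}2,\frac{E_{19}}2\Big)\stackrel{\mathcal L}{=}\sum_{\substack{1\le k\le22\\k\ne7,11,15}}\frac{E_k}k.$$

REMARK: ARBITRARY RATES. We have not settled whether Theorem 1 holds for all infinite sums, without any assumption on the $\lambda_k$. We know of no fifth example.
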